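# DYNAMIC ALLOCATION BY RANK: STRONG AND WEAK SOLUTIONS AFTER A TRIPLE COLLISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a rule that divides effort among $d\ge3$ driftless Brownian arms according to their ranks can be implemented as a function of the driving noise. With a common bounded, continuous, strictly increasing reward, the Gittins rule cannot, and the bandit problem has no optimal strong control. When every rank receives a positive rate, the rule is a uniformly elliptic rank-based equation. Such equations have strong solutions until three arms collide, and Ichiba, Karatzas and Shkolnikov left open what happens afterwards. We show that both outcomes occur. Three consecutive rates determine an explicit exponent $\kappa$. If $\kappa>2/3$, there is no strong solution, from any initial point and on any time interval. If $d=3$, $\kappa>0$, and the rates are close enough to a nonconstant arithmetic progression of positive numbers, then triple collisions occur and yet the solution is strong and pathwise unique for all time. The range between these two regimes remains open.

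*AMS subject classifications.* Primary 60H10, 93E20; secondary 60J60, 60G44.

*Key words and phrases.* Dynamic allocation, rank-based diffusion, triple collision, strong solution, pathwise uniqueness, Walsh Brownian motion.

**1. Introduction.** Suppose that effort is divided among $d$ Brownian projects ("arms"), and that an arm engaged at the rate $\chi_i(t)$ moves according to

$$dX_i(t)=\sqrt{\chi_i(t)}\,dB_i(t),\qquad i=1,\dots,d.\tag{1.1}$$

An allocation rule prescribes the rates in terms of the current state. The question of this paper is whether the resulting process can be computed from the Brownian motion $B$ (a *strong* solution), or needs additional randomness.

For the *Gittins rule*, which engages only a leading arm, Karatzas (1984) worked with weak solutions. Mandelbaum (1987) and El Karoui and Karatzas (1994) attached the noise to each arm's own clock, and obtained the optimal strategy as a function of that noise. Section 9 of the latter paper describes the case of two Brownian arms through Tanaka's formula. In the setting of (1.1) that case is a perturbed Tanaka equation, which has a strong solution [Prokaj (2013)]. With three arms one finds Walsh's Brownian motion instead [cf. Bayraktar, Zhang and Zhang (2022)]. By the theorem of Tsirelson (1997), this process cannot be built from a Brownian motion; see Hajri and Raimond (2016) for the corresponding equation on a star graph.

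This obstruction appears to depend on the fact that the trailing arms stand still. So let the arm of rank $k$ receive a *positive* rate $\sigma_k^2$. Then (1.1) becomes a uniformly elliptic equation, the driftless form of the rank-based models of Banner, Fernholz and Karatzas (2005). It is well posed in the weak sense [Bass and Pardoux (1987)]. Fernholz, Ichiba, Karatzas and Prokaj (2013) proved that it is strongly solvable for $d=2$. Ichiba, Karatzas and Shkolnikov (2013) proved this for every $d$ *up to the first time three arms collide*, and left open whether the solution stays strong afterwards. Such collisions are absent exactly when $k\mapsto\sigma_k^2$ is concave [Ichiba and Karatzas (2010), Sarantsev (2015)]. To our knowledge, the question has not been decided for any positive rates that allow them.

We show that the answer depends on the rates. For three consecutive rates $v_1,v_2,v_3>0$, put $S=(v_1v_2+v_2v_3+v_3v_1)^{1/2}$ and

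$$\kappa(v_1,v_2,v_3):=\frac{\arctan\dfrac{v_1-v_2}{2S}+\arctan\dfrac{v_3-v_2}{2S}}{\arctan\dfrac{S}{v_2}}.\tag{1.2}$$

This is the exponent of Varadhan and Williams (1985) for the two gaps between three arms. It is positive if and only if $v_1+v_3>2v_2$. Our two main results are the following.

1. *If $d\ge3$ and $\kappa>2/3$ for some three consecutive ranks, there is no strong solution*, from any initial point and on any time interval (Theorem 5.3). An example is given by the rates $(1,c,\dots,c)$ with $0<c\le1/30$.

2. *If $d=3$, the rates lie close enough to a nonconstant arithmetic progression of positive numbers, and $\kappa>0$, then triple collisions occur but the solution is strong and pathwise unique for all time* (Theorem 6.3).

Thus a triple collision need not destroy strong solvability, and uniform ellipticity does not preserve it.

Both proofs compare two solutions driven by the same noise. The first rests on an algebraic identity: whatever the three rates, the distance between the two vectors of gaps, raised to any power in $(2/3,1)$, is a submartingale. Playing this distance against the visits to the triple point is an idea from Tsirelson (1997). The second rests on a negative Lyapunov exponent: when the two solutions are close, the logarithm of their distance falls on average by about $\frac12\log2$ each time a different pair of arms collides. Related studies of two solutions with common noise, for reflected Brownian motion, are Burdzy, Chen and Jones (2006) and Bass and Burdzy (2024).

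Section 2 fixes the setting. Section 3 treats the Gittins rule, which motivates the rest. Section 4 introduces the harmonic function attached to $\kappa$, and Sections 5 and 6 contain the main results. Section 7 gives an example, a consequence for stochastic control, and the questions that remain. The proofs are in the Appendix.

**2. Rank-based rules.** Let $B$ be a $d$-dimensional Brownian motion relative to a filtration satisfying the usual conditions. Ranks are counted from the top, and ties are broken by label. Given $\sigma_1,\dots,\sigma_d>0$, set $v_k=\sigma_k^2$, and let $a_i(x)=\sigma_k$ when $x_i$ has rank $k$ in $x\in\mathbb R^d$. We study

$$dX_i(t)=a_i(X(t))\,dB_i(t),\qquad i=1,\dots,d,\qquad X(0)=x.\tag{2.1}$$

A solution is *strong* if it is adapted to the augmented filtration of $B$. The equation is invariant under Brownian scaling, and under adding a constant to all coordinates.

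The hyperplanes $\{x_i=x_j\}$ are called *walls*. Each $X_i-X_j$ is a martingale whose quadratic variation grows at a rate bounded below. By the occupation time formula, a solution therefore spends zero time on the walls. A *triple collision* is a time at which three coordinates agree.

We use three known facts.

**(F1)** For every $x$, equation (2.1) has a weak solution, which is unique in law [Bass and Pardoux (1987)].

**(F2)** Two solutions with the same $x$ and $B$ agree up to the first triple collision, and hence for all time if $d=2$ [Fernholz et al. (2013); Ichiba, Karatzas and Shkolnikov (2013)].

**(F3)** If $\psi$ is a continuous path starting at $x$, then $P[\sup_{s\le t}|X(s)-\psi(s)|<\varepsilon]$ has a positive lower bound. The bound depends only on $d$, $t$, $\varepsilon$, the modulus of continuity of $\psi$, and upper and lower bounds for the $\sigma_k$ [Bass (1998), Theorem I.8.5].

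2.1. DEFINITION. A *pair* $(X,X')$ consists of two solutions of (2.1) on one filtered space, driven by the same $B$. Their initial points may differ.

Conditionally on the past at a finite stopping time, the future of a pair is again a pair. Estimates for pairs may therefore be applied at stopping times.

2.2. LEMMA. (i) *For all $x,x'$ there is a pair starting from $(x,x')$, whose law depends measurably on $(x,x')$.*

(ii) *If* (2.1) *has a strong solution from $x$ on $[0,t_0]$, then every pair starting from $(x,x)$ satisfies $X=X'$ on $[0,t_0]$.*

By (i), a pair defined up to a stopping time can be continued. In particular, (F2) applies to solutions defined only up to a stopping time.

**3. The Gittins rule with three or more arms.** Let $\alpha>0$, and let the reward $\eta:\mathbb R\to\mathbb R$ be bounded, continuous and strictly increasing. A *control* is a progressively measurable process $\chi$ with $\chi_i\ge0$ and $\sum_i\chi_i=1$. With $X$ given by (1.1) and $X(0)=x$, one maximizes

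$$J(\chi):=E\int_0^\infty e^{-\alpha t}\sum_{i=1}^d\chi_i(t)\,\eta(X_i(t))\,dt.\tag{3.1}$$

This is the model of El Karoui and Karatzas [(1994), Section 9], with $d$ arms and with the noise in calendar time. Call a control *strong* if it is adapted to the augmented filtration of $B$.

3.1. THEOREM. *Let $d\ge3$ and $x\in\mathbb R^d$. The supremum of $J$ over strong controls equals its supremum over all controls on all filtered spaces. No strong control attains it.*

The proof combines the martingale (3.9) of El Karoui and Karatzas (1994) with the following result of Tsirelson (1997); see also Barlow, Émery, Knight, Song and Yor (1998).

**(F4)** In a filtration generated by a Brownian motion, let $Z_1,Z_2,Z_3$ be continuous, adapted, nonnegative processes starting at $0$. If $Z_iZ_j\equiv0$ and $Z_i-Z_j$ is a martingale for all $i\ne j$, then the three processes vanish identically.

Fact (F4) requires that three processes have disjoint supports. This structure is lost once the trailing arms move, and the remaining sections do not use it.

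**4. The collision exponent.** Let $d=3$. Write $\Pi$ for the orthogonal projection onto the plane $\mathbb H=\{x_1+x_2+x_3=0\}$, and $\|x\|=|\Pi x|$. A triple collision is a zero of $\|X\|$. With $S$ as in (1.2), put

$$\theta_1=\arctan\frac{v_1-v_2}{2S},\quad\theta_3=\arctan\frac{v_3-v_2}{2S},\quad\lambda=\frac{v_2+\mathrm iS}{v_1+v_2},\quad\xi=\arg\lambda.$$

Then $\kappa=(\theta_1+\theta_3)/\xi$. If $y_1\ge y_2\ge y_3$ are the ordered coordinates of $x$, define

$$w=\lambda(y_1-y_2)+(y_2-y_3),\qquad U(x)=\operatorname{Re}\big(e^{-\mathrm i\theta_1}w^\kappa\big).\tag{4.1}$$

The next lemma restates the computation of Varadhan and Williams (1985) in our coordinates.

4.1. LEMMA. *Suppose $\kappa>0$. There are constants $c,C>0$, depending on the rates, such that:*

(i) *$c\|x\|^\kappa\le U(x)\le C\|x\|^\kappa$, and $U(X)$ is a local martingale up to the first triple collision;*

(ii) *if $\|X(0)\|=\varepsilon\le r$, then $\|X\|$ leaves $(0,r)$ in expected time at most $Cr^2$, and leaves it at $r$ with probability between $c(\varepsilon/r)^\kappa$ and $C(\varepsilon/r)^\kappa$.*

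*In particular, a triple collision occurs almost surely.*

For a pair we write

$$D:=\Pi(X-X'),\qquad u_i:=a_i(X)-a_i(X').$$

The vector $D$ is a martingale, and $|D|^2-\frac23\int|u|^2dt$ is a martingale as well. Since $a(X)$ and $a(X')$ are permutations of one another, *the vector $u$ belongs to $\mathbb H$.*

**5. Nonexistence of strong solutions.** For $u,z\in\mathbb H$, substitution of $u_3=-u_1-u_2$ and $z_3=-z_1-z_2$ gives

$$\sum_{i=1}^3u_i^2z_i^2=\frac16|u|^2|z|^2+\frac13(u\cdot z)^2\le\frac12|u|^2|z|^2.\tag{5.1}$$

So at most three quarters of the variance of $D$ lies in any one direction. This is the source of the number $2/3$.

5.1. LEMMA. *Let $d=3$ and $2/3<\gamma<1$, and suppose the rates are not all equal. For every pair, $|D|^\gamma$ is a submartingale. Moreover, there is a constant $c>0$ such that every pair with $\|X(0)\|=0$ and $|D(0)|=s>0$ satisfies*

$$E|D(s^2)|^\gamma\ge(1+c)\,s^\gamma.\tag{5.2}$$

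Each visit to the triple point thus increases $E|D|^\gamma$. When $\kappa>\gamma$, these visits are frequent enough to amplify arbitrarily small perturbations to a fixed size.

5.2. PROPOSITION. *If $d=3$ and $\kappa>2/3$, there is a pair with $X(0)=X'(0)=0$ and $P[D(2)\ne0]>0$.*

5.3. THEOREM. *Let $d\ge3$ and $\sigma_1,\dots,\sigma_d>0$. Suppose that*

$$\kappa(v_{k-1},v_k,v_{k+1})>2/3\quad\text{for some }k\in\{2,\dots,d-1\}.$$

*Then for every $x\in\mathbb R^d$ and $t_0>0$, pathwise uniqueness fails for* (2.1) *on $[0,t_0]$, and there is no strong solution on $[0,t_0]$.*

**6. Strong solutions through triple collisions.** Again let $d=3$. Fix a compact set $\mathcal K$ of triples of positive rates with $v_1\ne v_2$ and $v_2\ne v_3$. We consider rates in $\mathcal K$ with $\kappa>0$. The constants in Lemma 6.1 and Proposition 6.2 depend only on $\mathcal K$.

Put $R:=(U/\cos\theta_1)^{1/\kappa}$. With $\varphi=\arg w\in[0,\xi]$, we have

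$$\log R=\log|w|+\frac1\kappa\log\frac{\cos(\kappa\varphi-\theta_1)}{\cos\theta_1}.$$

The last term is at most $\xi\max(|\tan\theta_1|,|\tan\theta_3|)$ in absolute value. Hence $R(x)$ is comparable to $\|x\|$, *uniformly* as $\kappa\downarrow0$.

For $\{i,j,k\}=\{1,2,3\}$, let $L_k$ be the wall $\{x_i=x_j\}$, and set

$$N_k(x):=\big((x_i-x_k)^2+(x_j-x_k)^2\big)^{1/2}.$$

Each $N_k$ is comparable to $\|\cdot\|$. The two *sectors* about $L_k$ are the open sets where $x_k$ is strictly the largest, or strictly the smallest, coordinate. Their boundaries lie in the other two walls.

We say that $(x,x')$ is *$\varepsilon$-aligned along $L_k$* if $\|x\|>0$, one of the two points lies on $L_k$, and

$$N_k(x-x')\le\varepsilon R(x).$$

For small $\varepsilon$, both points then lie in one sector about $L_k$, at a distance at least $c\|x\|$ from its boundary. A *step* of a pair started there lasts until the first time $\tau$ at which $X$ or $X'$ reaches that boundary, on a wall $L_{k'}$ with $k'\ne k$. Define

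$$A=\log\frac{N_{k'}(D(\tau))}{N_k(D(0))},\qquad Y=\log\frac{R(X(\tau))}{R(X(0))},$$

$$\Xi=\sup_{t\le\tau}\left(\left|\log\frac{|D(t)|}{|D(0)|}\right|+\left|\log\frac{\|X(t)\|}{\|X(0)\|}\right|\right).$$

6.1. LEMMA. *There are constants $\varepsilon,\kappa_1,q_0,C>0$ with the following property. Suppose $0<\kappa\le\kappa_1$, and a pair starts $\varepsilon$-aligned with $D(0)\ne0$. Then $\tau<\infty$, neither solution has a triple collision in $[0,\tau]$, and*

$$EA\le-0.3,\qquad EY\ge-0.1,\qquad Ee^{q_0\Xi}\le C.\tag{6.1}$$

So two nearby solutions approach one another faster than they approach the triple point. Let $\rho:=\|X\|\vee\|X'\|$, and let $\zeta$ be the first zero of $\rho$.

6.2. PROPOSITION. *There are constants $p,C>0$ such that, whenever $0<\kappa\le\kappa_1$, every pair satisfies*

$$E\sup_{t<\zeta}|D(t)|^p\le C\rho(0)^p.\tag{6.2}$$

The exponent $p$ does not tend to zero with $\kappa$, and this yields uniqueness.

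6.3. THEOREM. *Let $d=3$. For every compact set $\mathcal K$ of positive rates with $v_1\ne v_2$ and $v_2\ne v_3$, there is a $\kappa_0>0$ such that the following holds for all rates in $\mathcal K$ with $0<\kappa<\kappa_0$. From every initial point a triple collision occurs almost surely, and* (2.1) *has a pathwise unique, strong solution on $[0,\infty)$.*

At a nonconstant arithmetic progression we have $v_1\ne v_2$, $v_2\ne v_3$ and $\kappa=0$. Since $\kappa$ is continuous, the theorem covers all sufficiently close rates with $v_1+v_3>2v_2$.

**7. An example and a control problem.** For the rates $(1,c,c)$ we have $\theta_3=0$ and $\xi<\pi/2$. Also $\theta_1>\pi/3$ as soon as $(1-c)^2>12c(2+c)$. Consequently

$$\kappa(1,c,c)>2/3\qquad\text{for }0<c\le1/30.\tag{7.1}$$

7.1. EXAMPLE. Take three arms with rates $(1,v,1/30)$, started at distinct points.

- For $v\ge31/60$ there are no triple collisions, and the solution is strong by the results quoted in Section 1.
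- For $v$ slightly below $31/60$ triple collisions are certain, and the solution is still strong.
- For $v$ near $1/30$ there is no strong solution.

Next, let every arm be maintained at a minimal rate $c$, and charge for additional effort that is spent away from the leader. The controls now satisfy $\chi_i\ge c$ and $\sum_i\chi_i=1+(d-1)c$. One minimizes

$$E\int_0^\infty e^{-\alpha t}\sum_i(\chi_i(t)-c)\big(\max_jX_j(t)-X_i(t)\big)\,dt.\tag{7.2}$$

This Markovian problem is uniformly elliptic, has a compact convex control set, and has a cost that is affine in the control and Lipschitz in the state.

7.2. COROLLARY. *Let $d\ge3$ and $0<c\le1/30$. For every initial point, the infimum of* (7.2) *over strong controls is zero. It is attained by a control on a suitable filtered space, but by no strong control.*

For another control problem whose optimal feedback has no strong solution, see Cox and Robinson (2023).

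7.3. REMARKS. We do not determine the boundary between the regimes of Theorems 5.3 and 6.3, nor whether it depends on $\kappa$ alone. The number $2/3$ is not claimed to be sharp, and $\kappa_0$ is not explicit. Drifts are not treated. Finally, Theorem 5.3 concerns the Brownian motion that drives (2.1). It does not decide whether some other Brownian motion generates the filtration of $X$.

## APPENDIX

**Proofs.** The letters $c$ and $C$ denote positive constants that may change from line to line.

PROOF OF LEMMA 2.2. Since $B_i=\int dX_i/a_i(X)$, fact (F1) determines the joint law of $(X,B)$. As for any well-posed martingale problem with bounded measurable coefficients, this law is measurable in $x$. For (i), take $X$ and $X'$ conditionally independent given $B$. This is the Yamada–Watanabe construction [Karatzas and Shreve (1991), Section 5.3.D]. For (ii), a strong solution has the form $X=F(B)$. Because the joint law is unique, the same identity holds for every solution. □

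PROOF OF THEOREM 3.1. Put $\beta=\sqrt{2\alpha}$. The Gittins index

$$\mu(y)=\frac\beta\alpha\int_y^\infty\eta(z)e^{-\beta(z-y)}dz$$

is bounded and satisfies $\frac\beta2\mu'=\alpha\mu-\eta>0$. For $z\ge y$, let

$$Q(z,y)=\int_y^z\big(1-e^{-\beta(z-r)}\big)\mu'(r)\,dr.$$

The functions $Q$ and $Q_z$ are bounded, and $Q>0$ for $z>y$. Moreover $Q=Q_y=0$ on the diagonal, and $\frac12Q_{zz}-\alpha Q=\alpha\mu(y)-\eta(z)$.

Let $\underline X_i$ be the running minimum of $X_i$. Itô's formula for $e^{-\alpha t}Q(X_i,\underline X_i)$ gives

$$J(\chi)=E\int_0^\infty\alpha e^{-\alpha t}\sum_i\Big[\chi_i\,\mu(\underline X_i)-(1-\chi_i)\,Q(X_i,\underline X_i)\Big]dt.\tag{A.1}$$

Set $T_i(t)=\int_0^t\chi_i\,ds$. By Knight's theorem, $X_i=x_i+W_i(T_i)$ for independent Brownian motions $W_i$, possibly on an extended space. Define

$$H_i(y)=\inf\{s:x_i+W_i(s)\le y\},\quad H=\sum_iH_i,\quad\ell(t)=\inf\{y:H(y)\le t\}.$$

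The law of $\ell$ does not depend on the control. For all $t$ and $y$,

$$\int_0^t\sum_i\chi_i1_{\{\underline X_i>y\}}ds=\sum_iT_i(t)\wedge H_i(y)\le t\wedge H(y)=\int_0^t1_{\{\ell(s)>y\}}ds.\tag{A.2}$$

Integrating against $\alpha^2e^{-\alpha t}dt\,d\mu(y)$ and using (A.1), we get

$$J(\chi)\le\Phi:=E\int_0^\infty\alpha e^{-\alpha t}\mu(\ell(t))\,dt.$$

Consider the strong control that engages a current leader until it has fallen by $\varepsilon$, and then repeats. Every idle arm is at its running minimum, so the $Q$-terms in (A.1) vanish. The running minimum of the engaged arm is at least $\max_j\underline X_j-\varepsilon$, which is at least $\ell-\varepsilon$. Letting $\varepsilon\downarrow0$ shows that both suprema equal $\Phi$.

Now suppose that a strong control attains $\Phi$, and put $Z_i=X_i-\underline X_i$. By (A.1), $\chi_i=1$ almost everywhere on $\{Z_i>0\}$. By continuity, $Z_iZ_j\equiv0$ for $i\ne j$.

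Equality also holds in (A.2), for almost every $y$ and all $t$. For such a $y<\min_jx_j$, the inequality $\underline X_i(t)<y$ gives $T_i(t)>H_i(y)$. The common value in (A.2) is then less than $t$, so it equals $H(y)$. Hence $\underline X_j(t)\le y$ for every $j$. It follows that all the running minima coincide once one of them is below $\min_jx_j$. Equality in (A.2) also shows that $T_i(t)\ge H_i(y)$ for $t\ge H(y)$, so every $T_i$ tends to infinity.

Let $\varsigma<\infty$ be the first time some arm reaches $\min_jx_j-1$. All the arms reach this level at $\varsigma$, so $Z_i(\varsigma)=0$ for every $i$. After $\varsigma$ we have $Z_i-Z_j=X_i-X_j$. The processes $Z_i1_{[\varsigma,\infty)}$, $i=1,2,3$, therefore satisfy the hypotheses of (F4). They do not vanish, because $\langle X_1-X_2\rangle=T_1+T_2\to\infty$. This is a contradiction. □

PROOF OF LEMMA 4.1. We have $U=|w|^\kappa\cos(\kappa\varphi-\theta_1)$, and the argument of the cosine lies in $[-\theta_1,\theta_3]\subset(-\pi/2,\pi/2)$. This gives the bounds in (i).

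The number $\lambda$ solves $v_1\lambda^2+v_2(1-\lambda)^2+v_3=0$. Thus $\sum_kv_k(\partial w/\partial y_k)^2=0$, and so $\sum_ia_i^2U_{x_ix_i}=0$ off the walls.

On $\{y_1=y_2\}$, the derivative $(\partial_{y_1}-\partial_{y_2})U$ is a real multiple of

$$\operatorname{Re}\big[e^{-\mathrm i\theta_1}(v_2-v_1+2\mathrm iS)\big]=0.$$

On $\{y_2=y_3\}$, use $1/\lambda=(v_2-\mathrm iS)/(v_2+v_3)$. The derivative $(\partial_{y_2}-\partial_{y_3})U$ is then a real multiple of

$$\operatorname{Re}\big[e^{\mathrm i\theta_3}(v_2-v_3-2\mathrm iS)\big]=0.$$

So the symmetric function $U$ has a locally Lipschitz gradient on $\{\|x\|>0\}$, and is smooth off the walls. Since $X$ spends zero time on the walls, Itô's formula applies after mollification and proves (i).

For (ii), note that $\|X\|^2-\frac23(v_1+v_2+v_3)t$ is a martingale. Apply optional stopping to it and to $U(X)$. Letting $r\to\infty$ gives the last assertion. □

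PROOF OF LEMMA 5.1. For $h>0$, the drift of $(|D|^2+h)^{\gamma/2}$ is

$$\frac\gamma2(|D|^2+h)^{\gamma/2-1}\left[\frac23|u|^2-(2-\gamma)\frac{\sum_iu_i^2D_i^2}{|D|^2+h}\right].$$

By (5.1), this is at least

$$\frac{\gamma(3\gamma-2)}{12}\,(|D|^2+h)^{\gamma/2-1}|u|^2\ge0.\tag{A.3}$$

Letting $h\downarrow0$ proves the submartingale property.

For (5.2), scale so that $s=1$, and write $z=D(0)$. Let $\varsigma$ be the first time at which $|D-z|=1/20$, capped at $1$. In view of (A.3), it suffices to bound from below

$$I:=E\int_0^\varsigma\tfrac23|u|^2dt=E|D(\varsigma)-z|^2.$$

Since $\sum_{i<j}(z_i-z_j)^2=3$, we may choose labels with $z_i-z_j\ge1$. Let $k$ be the third label. Choose a point $y$ with $y_i-y_j=1/2$. Take $y_k=y_j-10$ if $\sigma_1\ne\sigma_2$, and $y_k=y_j+10$ otherwise, in which case $\sigma_2\ne\sigma_3$.

Suppose that $\|X-y\|\le1/20$ and $|D-z|\le1/20$. Then arm $k$ has the same extreme rank in $X$ and $X'$, while arms $i$ and $j$ are in opposite orders. Hence $|u|^2\ge c$.

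By (F3), with probability at least some $\pi_0>0$, we have $\|X(t)-y\|\le1/20$ for all $t\in[1/2,1]$. On this event, either $\varsigma<1$ or $\int_0^\varsigma|u|^2dt\ge c/2$. Each alternative has probability at most $CI$. Therefore $I\ge\pi_0/(2C)$. □

PROOF OF PROPOSITION 5.2. Fix $\gamma$ with $2/3<\gamma<\min(\kappa,1)$, and put $V=U^{\gamma/\kappa}$. Then $V$ is comparable to $\|x\|^\gamma$. By Lemma 4.1, $V(X)$ is a supermartingale when stopped at a triple collision.

*A perturbed pair.* Fix $\delta\in(0,1)$, start both processes at $0$, and set $\tau_0=0$. At each time $\tau_n<1$, do the following. If $|D|<\delta$, push $X'$ by a vector of $\mathbb H$ of length at most $\delta$, so that $|D|$ becomes $\delta$. Otherwise do nothing. Let $s_n\ge\delta$ be the resulting value of $|D|$, and put

$$\tau_n'=\tau_n+s_n^2,\qquad\tau_{n+1}=\inf\{t\ge\tau_n':\|X(t)\|=0\}.$$

Between pushes, and after time $1$, let $(X,X')$ evolve as a pair, using Lemma 2.2(i). At most $1+\delta^{-2}$ of the $\tau_n$ are less than $1$. The process $X$ solves (2.1) throughout. Pushes increase $|D|$, so $|D|^\gamma$ is a submartingale.

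Define

$$m=E|D(2)|^\gamma<\infty,\qquad\Sigma=\sum_ns_n^\gamma1_{\{\tau_n<1,\ s_n\le1\}}.$$

The intervals $[\tau_n,\tau_n')$ counted in $\Sigma$ are disjoint and lie in $[0,2]$. Applying (5.2) on each of them gives

$$E\Sigma\le Cm,\tag{A.4}$$

where $C$, here and below, is independent of $\delta$.

*The two processes separate.* Write $V(X(1))$ as the sum of the increments of $V(X)$ over the intervals $[\tau_n\wedge1,\tau_n'\wedge1]$ and $[\tau_n'\wedge1,\tau_{n+1}\wedge1]$. Increments of the second kind have nonpositive expectation.

On $\{\tau_n<1\}$ we have $V(X(\tau_n))=0$. The conditional expectation of the $n$th increment of the first kind is therefore at most $C(s_n\wedge1)^\gamma$. At most one $n$ has both $\tau_n<1$ and $s_n>1$. By Doob's inequality, the probability that there is such an $n$ is at most $m$. With (A.4), we obtain

$$0<EV(X(1))\le C(E\Sigma+m)\le Cm.\tag{A.5}$$

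The left side does not depend on $\delta$, by (F1).

*The pushes are negligible.* Their total length $K$ satisfies $K\le\delta^{1-\gamma}\Sigma$, since each push has $s_n=\delta$. Hence $EK\le C\delta^{1-\gamma}m$. Apart from the pushes, $D$ is a martingale with bounded diffusion coefficients, so

$$m\le1+E|D(2)|\le C+C\delta^{1-\gamma}m.$$

For small $\delta$, it follows that $m$ and $E|D(2)|$ are bounded. Consequently $EK\to0$ as $\delta\downarrow0$.

*Passage to the limit.* Let $M_i=\int a_i(X')\,dB_i$, so that $\sup|X'-M|\le K$. The laws of $(X,M,B)$ are tight. Along a subsequence they converge to the law of some $(\bar X,\bar X',\bar B)$, and we may assume that the convergence is almost sure and locally uniform. The limit processes are continuous martingales in their joint filtration, and $\bar B$ is a Brownian motion in that filtration.

The quadratic variation of $\bar X_i'-\bar X_j'$ grows at rate at least $2\min_kv_k$, since this bound passes to the limit. Thus $\bar X'$ spends zero time on the walls. The function $a$ is continuous off the walls, so bounded convergence gives

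$$\langle\bar X_i'\rangle=\int a_i(\bar X')^2dt,\qquad\langle\bar X_i',\bar B_i\rangle=\int a_i(\bar X')\,dt.$$

The martingale $\bar X_i'-\int a_i(\bar X')\,d\bar B_i$ then has zero quadratic variation, and vanishes. The same argument applies to $\bar X$. So $(\bar X,\bar X')$ is a pair starting from $(0,0)$.

Finally, the variables $|D(2)|^\gamma$ are bounded in $L^{1/\gamma}$, hence uniformly integrable. The lower bound (A.5) therefore holds for the limit. □

PROOF OF THEOREM 5.3. By Lemma 2.2(ii), it suffices to construct a pair from $(x,x)$ whose members differ before $t_0$ with positive probability.

Choose a configuration in which arms $1,2,3$ are tied and hold the ranks $k-1,k,k+1$, while all other distances between arms are at least $1$. By (F3), a weak solution is in any prescribed neighborhood of this configuration at time $t_0/4$, with positive probability.

As long as no other arm is involved in a tie, arms $1,2,3$ solve the three-arm equation with rates $(v_{k-1},v_k,v_{k+1})$. By Lemma 4.1(ii), if the neighborhood is small, they collide within a very short time with high probability. So there is a stopping time $\varsigma$ such that, on an event $\Omega_0\in\mathscr F(\varsigma)$ of positive probability, $\varsigma<t_0/2$, the three arms are tied, and all other distances exceed $1/2$.

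Let $X'=X$ up to $\varsigma$, and for all time outside $\Omega_0$. By Proposition 5.2 and scaling, there is a $\pi_0>0$ such that, for every $h>0$, some three-arm pair from the origin separates before time $h$ with probability at least $\pi_0$. On $\Omega_0$, continue arms $1,2,3$ with an independent translated copy of that pair and its driving noise. Continue the other arms with independent Brownian motions at their current rates. Do this until some coordinate of $X$ or $X'$ has moved by $1/4$, and then continue by Lemma 2.2(i).

The result is a pair for (2.1). For small $h<t_0/2$, the conditional probability that a coordinate moves by $1/4$ within time $h$ is less than $\pi_0/2$. Thus $X$ and $X'$ differ before $t_0$ with probability at least $P(\Omega_0)\pi_0/2$. □

PROOF OF LEMMA 6.1. *The distance to the triple point.* By (F3) and scaling, a solution started anywhere in a sector leaves it before its norm is halved or doubled, with probability at least $c$. The number of successive halvings and doublings before $\tau$ therefore has a geometric tail. This shows that $\tau<\infty$, that there is no triple collision in $[0,\tau]$, and that $\sup_{t\le\tau}|\log(\|X(t)\|/\|X(0)\|)|$ has an exponential tail, uniformly on $\mathcal K$.

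For small $\kappa$, the local martingale $R(X)^\kappa$, stopped at $\tau$, is thus uniformly integrable. Hence $Ee^{\kappa Y}=1$. The inequality

$$e^y\le1+y+y^2e^{|y|}\tag{A.6}$$

gives $EY\ge-C\kappa$. This is at least $-0.1$ if $\kappa_1$ is small.

*A conformal martingale.* Up to $\tau$, arm $k$ has the same rank in both solutions. Hence $u_k=0$ and $u_j=-u_i$. The process

$$z:=(D_i-D_k)+\mathrm i(D_j-D_k)$$

satisfies $dz=u_i(dB_i-\mathrm i\,dB_j)$. It is a time-changed planar Brownian motion, with $|z|=N_k(D)$. In particular, it does not reach $0$. Write $s=|z(0)|$.

Put $\Delta=D_i-D_j$, and assume without loss of generality that $\Delta(0)\ge0$. Up to $\tau$, arms $i$ and $j$ solve a two-arm equation. If $\Delta$ vanishes at some time, the two solutions of that equation differ by a common translation at that time. By (F2), they continue to do so until $\tau$. Thus $\Delta\ge0$, and $z$ stays in a closed half-plane whose boundary passes through $0$.

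Rotate this half-plane onto $\{\operatorname{Re}z\ge0\}$. Then $\operatorname{Re}z^{1/2}$ and $\operatorname{Re}z^{-1/2}$ are positive local martingales, comparable to $|z|^{1/2}$ and $|z|^{-1/2}$. The maximal inequality gives

$$P\Big[\sup_{t\le\tau}\big|\log(|z(t)|/s)\big|\ge r\Big]\le Ce^{-r/2}.\tag{A.7}$$

This completes the proof of the bound on $\Xi$. It also shows that the local martingale $\log|z|$ is uniformly integrable. Consequently

$$EA=E\log\frac{N_{k'}(D(\tau))}{N_k(D(\tau))}.\tag{A.8}$$

*The gain on changing walls.* We claim that $\Delta(\tau)/s\to0$ in probability as $\varepsilon\downarrow0$, uniformly over the rates and the pairs.

Let $G=X_i-X_j$. Up to $\tau$, this is a Brownian motion with constant variance rate, $v_1+v_2$ or $v_2+v_3$; extend it as such beyond $\tau$. We have $|G(0)|\le\Delta(0)\le\sqrt2\,s$. When $0<G<\Delta$, arms $i$ and $j$ are in opposite orders in the two solutions. Since adjacent rates are uniformly distinct on $\mathcal K$,

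$$d\langle\Delta\rangle\ge c\,1_{\{0<G<\Delta\}}\,dt.$$

Fix a small $h>0$, and let $\varsigma$ be the exit time of $\Delta$ from $(hs,s/h)$. Then $E\langle\Delta\rangle(\varsigma\wedge\tau)\le s^2/h^2$. On the event $\{\varsigma\wedge\tau>Ts^2\}$,

$$\langle\Delta\rangle(\varsigma\wedge\tau)\ge c\,\operatorname{meas}\{t\le Ts^2:0<G(t)<hs\}.$$

By recurrence and scaling, the right side divided by $s^2$ tends to infinity in probability as $T\to\infty$, uniformly. So $P[\varsigma\wedge\tau>Ts^2]$ is uniformly small for large $T$.

For fixed $T$, we have $P[\tau\le Ts^2]\to0$ as $\varepsilon\downarrow0$, because both solutions start at distance at least $cs/\varepsilon$ from the boundary of the sector. It follows that $P[\varsigma<\tau]\to1$.

Now $\Delta$ is a nonnegative martingale up to $\tau$. It reaches $s/h$ with probability at most $\sqrt2\,h$. Once it is at or below $hs$, it later reaches $\sqrt h\,s$ with probability at most $\sqrt h$. Since $h$ is arbitrary, the claim follows.

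By the claim and (A.7), $\Delta(\tau)/N_k(D(\tau))\to0$ in probability. For a nonzero vector of $\mathbb H$ with $D_i=D_j$, we have $N_{k'}(D)=N_k(D)/\sqrt2$. The logarithm in (A.8) is a bounded continuous function of the direction of $D(\tau)$. Therefore $EA\to-\frac12\log2<-0.3$ uniformly, and we fix $\varepsilon$ accordingly. □

PROOF OF PROPOSITION 6.2. We have $|A|,|Y|\le\Xi+C$. By (6.1) and (A.6), there is a $q\in(0,\min(q_0,1))$ such that every step satisfies

$$Ee^{qA}\le1-q/10,\qquad Ee^{q(A-Y)}\le1.\tag{A.9}$$

Put $\varepsilon'=2^{-1/q}\varepsilon$.

*Pairs that start $\varepsilon'$-aligned.* If $D(0)=0$, then $D=0$ up to $\zeta$ by (F2). Otherwise, perform successive steps, ending at times $\tau_1<\tau_2<\cdots$ on walls $L_{k_1},L_{k_2},\dots$, with $\tau_0=0$. Let $\nu$ be the first $n$ at which the pair is not $\varepsilon$-aligned along $L_{k_n}$.

By (A.9), the sequence $[N_{k_n}(D(\tau_n))/R(X(\tau_n))]^q$, stopped at $\nu$, is a supermartingale. Hence

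$$P[\nu<\infty]\le(\varepsilon'/\varepsilon)^q=1/2.$$

On $\{\nu<\infty\}$, the failure of alignment gives $\rho(\tau_\nu)\le C|D(\tau_\nu)|$.

On $\{\nu=\infty\}$, we have $\tau_\infty:=\lim\tau_n=\zeta$. Indeed, $\rho$ does not vanish during a step. If $\tau_\infty<\infty$, then $X(\tau_\infty)$ lies within $C\varepsilon\|X(\tau_\infty)\|$ of two different walls. We may assume $\varepsilon$ so small that this forces $\|X(\tau_\infty)\|=0$, and alignment then gives $D(\tau_\infty)=0$.

Summing over the steps, and using the first inequality of (A.9) and the bound on $\Xi$, we get

$$E\sup_{t<\tau_\nu}|D(t)|^q\le C\sum_{n\ge0}(1-q/10)^n|D(0)|^q\le C|D(0)|^q.\tag{A.10}$$

*Reaching alignment.* We show that every pair with $\rho(0)>0$ becomes $\varepsilon'$-aligned by time $\rho(0)^2$ with probability at least some $\pi_0>0$. Scale and translate so that $\rho(0)=1$ and $X(0),X'(0)\in\mathbb H$.

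Let $\tilde P$ be the Girsanov measure under which $B_3$ has drift $-\Lambda$ on $[0,1]$. Under $\tilde P$, the process $X_1-X_2$ is a martingale whose quadratic variation has a rate bounded above and below. By time change to a Brownian motion, it has a zero in $[1/2,1]$ with probability at least some $\pi_1>0$, independent of $\Lambda$.

Choose $b$, independent of $\Lambda$, so that the martingale parts of all six coordinates stay in $[-b,b]$ on $[0,1]$ with $\tilde P$-probability at least $1-\pi_1/2$. On this event, arm $3$ is the lowest in both solutions from time $(2b+3)/(\Lambda\min_k\sigma_k)$ until time $1$. During that period its drifts in the two solutions agree. Hence $|D|\le C$ on $[0,1]$, with $C$ independent of $\Lambda$, whereas $\|X\|\ge c\Lambda-C$ on $[1/2,1]$.

For a sufficiently large fixed $\Lambda$, the pair is therefore $\varepsilon'$-aligned at the zero of $X_1-X_2$, with $\tilde P$-probability at least $\pi_1/2$. By the Cauchy–Schwarz inequality, we may take $\pi_0=e^{-\Lambda^2}\pi_1^2/4$.

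*Iteration.* Define a *cycle* as follows. Run the pair until it is $\varepsilon'$-aligned, or until time $\rho(0)^2\wedge\zeta$, whichever comes first. If it is then $\varepsilon'$-aligned, continue until $\tau_\nu$ as above, or until $\zeta$ if $D=0$. Let $\tau^*\le\zeta$ be the end of the cycle, and set

$$\Gamma=\frac1{\rho(0)}\Big(\sup_{t<\tau^*}|D(t)|+\rho(\tau^*)1_{\{\tau^*<\zeta\}}\Big).$$

We have shown that $P[\tau^*=\zeta]\ge\pi_0/2$. In the first part of the cycle, $\sup\rho/\rho(0)$ has bounded second moment. Together with (A.10) and the bound on $\rho(\tau_\nu)$, this gives $E\Gamma^q\le C$. By Hölder's inequality,

$$E[\Gamma^p;\tau^*<\zeta]\le C^{p/q}(1-\pi_0/2)^{1-p/q}=:\vartheta.$$

Fix $p\in(0,q)$ so small that $\vartheta<1$.

Repeat the cycles until $\zeta$; their number is almost surely finite. If $\rho_n$ is the value of $\rho$ after $n$ cycles, and is set to zero once $\zeta$ has been reached, then $E\rho_n^p\le\vartheta^n\rho(0)^p$. The next cycle contributes at most $CE\rho_n^p$ to the left side of (6.2). Summation over $n$ completes the proof. □

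PROOF OF THEOREM 6.3. Take $\kappa_0=\min(\kappa_1,p)$, and fix rates in $\mathcal K$ with $0<\kappa<\kappa_0$. Constants may now depend on these rates. Triple collisions occur by Lemma 4.1.

Consider a pair with $X(0)=X'(0)$. By (F2), we may restart at the first triple collision and assume that $\rho(0)=0$. For $r\in(0,1)$, put $\zeta_0=0$ and

$$\varsigma_n=\inf\{t\ge\zeta_{n-1}:\rho(t)=r\},\qquad\zeta_n=\inf\{t\ge\varsigma_n:\rho(t)=0\}.$$

At time $\varsigma_n$, one of the two solutions has norm $r$. By Lemma 4.1(ii) and (F3), with conditional probability at least $cr^\kappa$ it reaches norm $1$ before $0$, and then avoids triple collisions for one unit of time. In that case $\varsigma_{n+1}>1$. Therefore

$$\sum_nP[\varsigma_n\le1]\le Cr^{-\kappa}.$$

Outside the intervals $[\varsigma_n,\zeta_n)$ we have $|D|\le2r$. Applying (6.2) at each $\varsigma_n$, we obtain for every $b>2r$

$$P\Big[\sup_{t\le1}|D(t)|>b\Big]\le C(r/b)^p\sum_nP[\varsigma_n\le1]\le Cb^{-p}r^{p-\kappa}.$$

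Let $r\downarrow0$. Since $\kappa<p$, we get $D=0$ on $[0,1]$, and by scaling on $[0,\infty)$. Hence $a(X)=a(X')$, and so $X=X'$. Pathwise uniqueness and (F1) give a strong solution, by the Yamada–Watanabe theorem. □

PROOF OF COROLLARY 7.2. The cost is nonnegative. Consider the strong control that, during $[nh,(n+1)h)$, gives rate $1$ to an arm that leads at time $nh$ and rate $c$ to the others. Its cost is $O(\sqrt h)$, so the infimum is zero.

Under any control, the process spends zero time on the walls, because $\chi_i\ge c$. A control therefore has zero cost if and only if, almost everywhere, it gives rate $1$ to the leader and rate $c$ to the others. In that case $X$ solves (2.1) with rates $(1,c,\dots,c)$. Such a control exists by (F1). If it were strong, $X$ would be a strong solution, contrary to Theorem 5.3 and (7.1). □
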